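# Robust Principal Component Analysis without Random Errors: Which Corruptions Convex Optimization Corrects

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust principal component analysis asks for a low-rank matrix $A$ given $D=A+E$, where $E$ is sparse but arbitrarily large. Wright, Peng, Ma, Ganesh and Rao state that a convex program recovers a generic $m\times m$ matrix of rank $O(m/\log m)$ from a constant fraction of errors, provided that the error locations and signs are random and independent of $A$. We remove both the logarithm and the randomness of the errors. With probability $1-e^{-\Omega(m)}$, a generic matrix of rank proportional to $m$ is recovered simultaneously from every $E$ whose sign pattern extends to a matrix with entries in $[-1,1]$ and operator norm at most $c\sqrt m$. Up to the constant $c$, this condition is also necessary. The result extends to every weight in the program and gives order-optimal tradeoffs for block occlusions and for fully adversarial errors. The proof rests on a new measure of coherence, which compares a subspace with all spans of sparse vectors.

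## 1 Introduction

Low-rank models are often fitted to data in which some entries are simply wrong. These entries are seldom scattered at random. An occlusion covers neighbouring pixels, a shadow moves all of them in one direction, and a sensor saturates exactly where the signal is large. One would therefore like recovery guarantees that allow the errors to be structured and to depend on the data.

The standard method minimizes a weighted sum of the nuclear norm and the $\ell^1$-norm [1, 2, 3]. Its theory has two branches. The first allows a constant fraction of errors at nearly linear rank, but requires a random error support [1, 3, 4, 5, 6]. The second allows any support, but at rank $r$ it tolerates only $O(m/r)$ errors in each row and column [2, 6, 7]. When $r$ is proportional to $m$, this is a bounded number. Hsu, Kakade and Zhang [7] asked for deterministic conditions that narrow the gap.

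We give such a condition for matrices with generic singular spaces, the setting of [1]. It involves one number $\nu(E)$: the least operator norm of a matrix with entries in $[-1,1]$ that agrees with $\operatorname{sign}(E)$ on the support of $E$. For the weight used in [1], the conclusion is as follows.

> Outside an exponentially unlikely event, a generic matrix of rank up to $\rho m$ is recovered from all errors with $\nu(E)\le c\sqrt m$, even errors chosen after seeing the matrix. No matrix is recovered from an error with $\nu(E)>\sqrt m$.

Here $\rho$ and $c$ are absolute constants. The random errors of [1] satisfy the condition, so the logarithm in that paper's main theorem can be removed, as its authors asked. Adversarial supports with random signs also satisfy it, as do random supports with adversarial signs and explicit deterministic patterns. At lower rank, a smaller weight corrects more.

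> A generic matrix of rank $\log m\le r\le\rho m$ is recovered from all errors with at most $cm/\sqrt r$ entries in each row and column. No weight improves this by more than a constant factor.

**Organization of this paper.** Section 2 states the results and compares them with earlier work. Section 3 proves the main theorem and its converse. Section 4 treats three error models, and Section 5 lists open questions.

## 2 Problem Setting and Main Results

All matrices are real. We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the operator, nuclear and Frobenius norms, and $\|\cdot\|_1$ for the entrywise $\ell^1$-norm. A *line* is a row or a column. The largest Euclidean norm of a line of $Y$ is $\|Y\|_{\rm line}$, so $\|Y\|_{\rm line}\le\|Y\|$.

Given $D=A_0+E_0\in\mathbb R^{m\times m}$ and a weight $\lambda>0$, consider

$$\min_{A,E}\ \|A\|_*+\lambda\|E\|_1\quad\text{subject to}\quad A+E=D. \tag{1}$$

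We say that (1) *recovers* $(A_0,E_0)$ if this pair is its unique minimizer.

**Problem 2.1** (Uniform robust PCA). *For a generic low-rank $A_0$, describe the set of all $E_0$ for which (1) recovers $(A_0,E_0)$.*

Our model for $A_0$ contains the random orthogonal model of [1, 9].

**Definition 2.2** (Generic subspace model). *A **generic pair of dimension $r\ge1$** consists of two uniformly distributed $r$-dimensional subspaces $\mathcal U,\mathcal V\subset\mathbb R^m$, with any joint law. A matrix is **carried** by the pair if its column space lies in $\mathcal U$ and its row space lies in $\mathcal V$.*

The case $\mathcal U=\mathcal V$ is allowed, and a carried matrix may be chosen after the pair is drawn. If $A_0=U\Sigma V^*$ is a compact singular value decomposition, put

$$\ell(A_0)=\max_i\max\{\|U^*e_i\|_2,\|V^*e_i\|_2\}=\|UV^*\|_{\rm line}.$$

Thus $\ell(A_0)^2$ is the largest leverage score, and it is at least $\operatorname{rank}(A_0)/m$.

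For the errors we need no probability model, only a definition.

**Definition 2.3** (Sign extension). *A **sign extension** of $E_0$ is a matrix $Y$ with entries in $[-1,1]$ that equals $\operatorname{sign}(E_0)$ on the support of $E_0$. We write $\nu(E_0)$ for the minimum of $\|Y\|$ over all sign extensions.*

The sign extensions are the subgradients of $\|\cdot\|_1$ at $E_0$. The number $\nu(E_0)$ is the value of a semidefinite program that does not involve $A_0$.

**Theorem 2.4** (Uniform recovery at proportional rank). *For every $\delta\in(0,1)$ there are constants $c_\delta,\rho_\delta\in(0,\frac12)$ and $m_\delta$ with the following property. Let $m\ge m_\delta$, and draw a generic pair of dimension $r\le\rho_\delta m$. With probability at least $1-8e^{-\rho_\delta m}$, the following holds simultaneously for all $A_0$ carried by the pair, all $E_0$ and all $\lambda>0$. If $E_0$ has a sign extension $Y$ such that*

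$$\lambda\|Y\|\le1-\delta,\qquad \|Y\|_{\rm line}\le c_\delta\sqrt m,\qquad \ell(A_0)\le c_\delta\lambda\sqrt m, \tag{2}$$

*then (1) recovers $(A_0,E_0)$. On the same event, every carried matrix satisfies $\ell(A_0)\le c_\delta$.*

The same three inequalities are necessary once their constants are replaced by $1$.

**Proposition 2.5** (Converse). *If any pair $(A_0,E_0)$ minimizes (1), then $E_0$ has a sign extension $Y$ with*

$$\lambda\|Y\|\le1,\qquad \|Y\|_{\rm line}\le\sqrt m,\qquad \ell(A_0)\le\lambda\sqrt m.$$

*In particular, whatever the weight,*

$$\operatorname{rank}(A_0)\,\nu(E_0)^2\le m^2. \tag{3}$$

For $\lambda\ge m^{-1/2}$, the last condition in (2) holds automatically on the event of the theorem. Since $\|Y\|_{\rm line}\le\|Y\|$, we obtain a criterion in terms of $\nu$ alone.

**Corollary 2.6** (The correctable errors). *On the event of Theorem 2.4, the following hold for every carried $A_0$ and every $E_0$.*

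1. *Let $\delta=\frac12$ and $\lambda=m^{-1/2}$. Recovery holds if $\nu(E_0)\le c_{1/2}\sqrt m$, and fails if $\nu(E_0)>\sqrt m$.*
2. *Let $\lambda\ge c_\delta^{-1}m^{-1/2}$. Recovery holds if $\lambda\nu(E_0)\le1-\delta$, and fails if $\lambda\nu(E_0)>1$.*

The inequality $\lambda\nu(E_0)\le1$ is necessary even when $A_0=0$. So, up to the stated margins, a generic matrix of proportional rank tolerates the same errors as the zero matrix.

For a deterministic example, let $\operatorname{sign}(E_0)$ be block diagonal with Hadamard blocks of order $h\le c_{1/2}^2m$. Every line contains $h$ errors and $\nu(E_0)\le\sqrt h$, so part 1 applies. It still applies after an adversary who knows $A_0$ permutes the lines, changes their signs and chooses the magnitudes.

Theorem 2.4 also reduces the study of any error model to an estimate on the errors alone.

**Theorem 2.7** (Three error models). *There are absolute constants $\rho^\star>0$ and $m_0$ such that the following hold when $m\ge m_0$ and $A_0$ is carried by a generic pair of dimension $r\le\rho^\star m$.*

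**(a) Arbitrary locations, random signs.** *Suppose that, given $A_0$, the entries of $\operatorname{sign}(E_0)$ are independent and symmetric, and are nonzero with probabilities $p_{ij}$. The $p_{ij}$ may depend on $A_0$, and sum to at most $\rho^\star m$ along each line. Then (1) with $\lambda=m^{-1/2}$ recovers $(A_0,E_0)$ with probability at least $1-9e^{-\rho^\star m}$.*

**(b) Random blocks, arbitrary values.** *Let $w$ divide $m$, and suppose $r+\log m\le\rho^\star m/w$. Divide the matrix into a grid of $w\times w$ tiles, and mark each independently with probability $\rho\le\rho^\star$. With probability at least $1-11e^{-\rho^\star m/w}$, (1) with $\lambda=(mw)^{-1/2}$ recovers $(A_0,E_0)$ for all $E_0$ supported on the marked tiles.*

**(c) Arbitrary locations and values.** *Let $1\le d\le\rho^\star m/\sqrt{r+\log m}$. With probability at least $1-3m^{-10}$, (1) with $\lambda=1/(2d)$ recovers $(A_0,E_0)$ for all $E_0$ with at most $d$ nonzero entries per line.*

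Taking $p_{ij}$ constant in (a) gives the main theorem of [1], with rank $\rho^\star m$ in place of $Cm/\log m$ and with exponentially small failure probability. Taking $p_{ij}\in\{0,1\}$ lets an adversary choose the support. Section 4 shows that the tradeoffs in (b) and (c) have the best possible order for (1), apart from the additive $\log m$.

**Relationship to existing work.** Candès, Li, Ma and Wright [3] prove recovery at rank $O(m/(\mu\log^2m))$, where $\mu$ is an incoherence parameter that also bounds the entries of $UV^*$. Their errors have a random support and signs fixed in advance. Later work allows a fraction of random-sign errors close to one [4, 6], as well as many missing entries [5, 6]. McCoy and Tropp [10] reach proportional rank in a different model, where the errors are sparse in a randomly rotated basis of $\mathbb R^{m\times m}$. Recent work removes the last superfluous logarithm for matrix completion from random samples [11, 12]. Each of these guarantees relies on a random error or sampling pattern.

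The closest uniform guarantees are deterministic. With $d$ errors per line, Chandrasekaran, Sanghavi, Parrilo and Willsky [2] require $d\lesssim1/\ell(A_0)$. This was improved to $d\lesssim1/\ell(A_0)^2\le m/r$ in [6, 7], and the nonconvex method of [8] has the same scaling. For generic subspaces, Theorem 2.7(c) gains a factor of order $\sqrt r$ once $r\ge\log m$. Condition (2) allows $d$ and $r$ both to be proportional to $m$, and it contains the random error model. It therefore answers the question of [7] for generic subspaces.

The results of [2–8] apply to all suitably incoherent matrices, and some allow dense errors. Ours do not replace them in those respects.

Our proof uses several known ideas. The subgradient inequalities are those of [2, 3]. Splitting a vector into large entries and a tail is standard in compressed sensing [13], and maximal row and column norms were used for matrix completion in [14]. We also use a determinantal identity from [15] and the partition theorem of Marcus, Spielman and Srivastava [16]. Our entropy estimate combines Warren's theorem [17] with Dudley's random separation argument [18]; see [19] for related covering bounds. To our knowledge, the coherence parameter below and the contraction estimates derived from it are new.

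## 3 Sparse-Span Coherence and Exact Recovery

Write $P_{\mathcal W}$ for the orthogonal projector onto a subspace $\mathcal W$. A vector is *$s$-sparse* if it has at most $s$ nonzero entries.

**Definition 3.1** (Sparse-span coherence). *For a subspace $\mathcal U\subset\mathbb R^m$ and an integer $1\le s\le m$, let*

$$\kappa_s(\mathcal U)=\sup_{\mathcal W}\frac{\operatorname{tr}(P_{\mathcal U}P_{\mathcal W})}{\dim\mathcal W},$$

*where $\mathcal W$ ranges over all nonzero subspaces spanned by $s$-sparse vectors.*

For $s=1$ this is the largest leverage score, $\max_i\|P_{\mathcal U}e_i\|_2^2$. Passing to a subspace of $\mathcal U$ cannot increase $\kappa_s$.

Theorem 2.4 follows from one deterministic statement and one probabilistic statement.

**Theorem 3.2** (Deterministic recovery). *Let $\delta\in(0,1)$ and let $1\le s\le m/3$ be an integer. Suppose that the column and row spaces of $A_0$ both have $\kappa_{3s}\le(\delta/64)^2$. If $E_0$ has a sign extension $Y$ with*

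$$\lambda\|Y\|\le1-\delta,\qquad \|Y\|_{\rm line}\le\frac{\sqrt s}{64},\qquad \ell(A_0)\le\frac{\delta\lambda s}{2^{12}\sqrt m},$$

*then (1) recovers $(A_0,E_0)$.*

**Proposition 3.3** (Coherence of a random subspace). *There is an absolute constant $C_1\ge32$ with the following property. Let $\mathcal U$ be uniformly distributed of dimension $r\ge1$, let $1\le s\le m$, and let $u\ge0$. With probability at least $1-2e^{-u}$,*

$$\kappa_s(\mathcal U)\le C_1\,\frac{r+s\log(em/s)+u}{m}.$$

### 3.1 Matrices with sparse columns

We first show that projecting onto a subspace of small coherence contracts the nuclear norm of every matrix with sparse columns. Write $X_J$ for the submatrix of $X$ formed by the columns in $J$.

**Lemma 3.4.** *Let $P$ project onto an $r$-dimensional subspace with $\kappa_s\le\varepsilon^2$, where $\varepsilon>0$. Let $X\in\mathbb R^{m\times n}$ have $s$-sparse columns. For every decomposition $X=X_0+X_1$,*

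$$\|PX\|_*\le\sqrt2\,\big(\varepsilon\|X_0\|_*+\sqrt r\,\|X_1\|_F\big).$$

*The summands need not be sparse.*

*Proof.* Let $\Pi_J$ project onto the column span of $X_J$, and put

$$\pi_J=\frac{\det(X_J^*X_J)}{\det(I+XX^*)},$$

where the empty determinant is $1$. By Cauchy–Binet, the $\pi_J$ sum to $1$. Apply the same expansion to $[X,x]$, for any vector $x$. The base-times-height formula for Gram determinants gives

$$1+x^*(I+XX^*)^{-1}x=\frac{\det(I+XX^*+xx^*)}{\det(I+XX^*)}=1+\sum_J\pi_J\|(I-\Pi_J)x\|_2^2.$$

Hence $XX^*(I+XX^*)^{-1}=\sum_J\pi_J\Pi_J$. This identity and its proof are from [15, Lemma 5].

By hypothesis, $\operatorname{tr}(P\Pi_J)\le\varepsilon^2\operatorname{tr}\Pi_J$ for every $J$. Rescaling $X$, we conclude that

$$\operatorname{tr}(PF_t)\le\varepsilon^2\operatorname{tr}F_t\qquad\text{for }F_t=XX^*(XX^*+tI)^{-1},\ t>0. \tag{4}$$

Fix $\tau>0$, and put $B=(XX^*+\tau^2I)^{1/2}$ and $\phi=\operatorname{tr}(B-\tau I)$. The formula $\sqrt y=\frac2\pi\int_0^\infty\frac{y}{y+t^2}\,dt$ gives

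$$B-\tau I=\frac2\pi\int_0^\infty\frac{t^2}{\tau^2+t^2}\,F_{\tau^2+t^2}\,dt.$$

So (4) implies $\operatorname{tr}(PB)\le\varepsilon^2\phi+\tau r$. Also, since $B\succeq\tau I$,

$$B^{-1}XX^*=(B-\tau I)(I+\tau B^{-1})\preceq2(B-\tau I).$$

By Cauchy–Schwarz,

$$\|PX\|_*\le\|PB^{1/2}\|_F\,\|B^{-1/2}X\|_F\le\sqrt{2\phi(\varepsilon^2\phi+\tau r)}\le\sqrt2\Big(\varepsilon\phi+\frac{\tau r}{2\varepsilon}\Big).$$

Finally, the triangle inequality and the bound $\sqrt{y^2+\tau^2}-\tau\le y^2/(2\tau)$ give

$$\phi=\big\|[X,\tau I]\big\|_*-m\tau\le\|X_0\|_*+\big\|[X_1,\tau I]\big\|_*-m\tau\le\|X_0\|_*+\frac{\|X_1\|_F^2}{2\tau}.$$

Substitute this bound and take the infimum over $\tau>0$. ∎

### 3.2 A norm adapted to the weight

Let $\|H\|_{\rm col}$ and $\|H\|_{\rm row}$ be the sums of the Euclidean norms of the columns and of the rows of $H$. Both dominate $\|H\|_*$. For $\theta>0$, define

$$N(Z)=\max\{\|Z\|,\ \theta^{-1}\|Z\|_{\rm line}\}.$$

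The dual of a maximum of norms is the infimal convolution of their duals. So the dual norm of $N$ is

$$K(H)=\min_{H=H_0+H_1+H_2}\ \|H_0\|_*+\theta\|H_1\|_{\rm col}+\theta\|H_2\|_{\rm row}. \tag{5}$$

It is invariant under transposition, and $K(H)\le\|H\|_*$. For a set $\Gamma$ of positions, $H_\Gamma$ denotes $H$ with all entries outside $\Gamma$ set to zero.

We use the following result [16, Corollary 1.5].

> If $\sum_jz_jz_j^*=I$ and $\|z_j\|_2\le\theta$ for all $j$, then for every integer $L\ge1$ the indices can be partitioned into $J_1,\dots,J_L$ so that $\|\sum_{j\in J_l}z_jz_j^*\|\le(L^{-1/2}+\theta)^2$ for each $l$.

It remains true when $\sum_jz_jz_j^*\preceq I$, because we can append vectors of norm at most $\theta$ to reach equality.

**Lemma 3.5.** *Let $0<\varepsilon\le\frac14$ and $1\le s\le m/3$. Let $P$ project onto a subspace with $\kappa_{3s}\le\varepsilon^2$, and suppose $\max_i\|Pe_i\|_2\le\varepsilon\theta\sqrt{s/m}$. If $\Gamma$ has at most $s$ positions per column, then every $H\in\mathbb R^{m\times m}$ satisfies*

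$$K(PH)\le4\varepsilon K(H)+\frac{2\theta}{\sqrt s}\,\|H_{\Gamma^c}\|_1.$$

*Proof.* Let $r=\operatorname{tr}P$. The bound on $\|Pe_i\|_2$ gives

$$\sqrt{r/s}\le\varepsilon\theta,\qquad \max_i\|Pe_i\|_2\le\varepsilon\theta. \tag{6}$$

*Step 1: reduction to sparse columns.* Deleting the $s$ entries of largest magnitude from a vector $x$ leaves entries of magnitude at most $\|x\|_1/s$. The remainder therefore has Euclidean norm at most $\|x\|_1/\sqrt s$.

Do this in each column of $H_{\Gamma^c}$, and call the remainder $R$. Next take a minimizing decomposition in (5), and write $H_2=H_2'+H_2''$, where $H_2'$ keeps the $s$ rows of largest Euclidean norm. Then

$$\|R\|_{\rm col}\le\frac{\|H_{\Gamma^c}\|_1}{\sqrt s},\qquad \|H_2''\|_F\le\frac{\|H_2\|_{\rm row}}{\sqrt s}. \tag{7}$$

The columns of $H-R$ are $2s$-sparse. Hence

$$X=H-R-H_2'=(H_0+H_1-R)+H_2''$$

has $3s$-sparse columns.

*Step 2: partition.* Let $N(Z)\le1$ and $L=\max\{1,\lfloor\theta^{-2}\rfloor\}$, so that $L^{-1/2}\le\sqrt2\,\theta$. The columns can be partitioned so that $\|Z_{J_l}\|\le2/\sqrt L$ for $l=1,\dots,L$. For $\theta\le1$ this follows from the partition theorem, since $\theta\le L^{-1/2}$. For $\theta>1$ we have $L=1$, and it is immediate.

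For any matrix $M$,

$$\sum_l\|M_{J_l}\|_F\le\sqrt L\,\|M\|_F,\qquad \sum_l\|M_{J_l}\|_*\le\sqrt L\,\|M\|_*.$$

The first inequality is Cauchy–Schwarz. The second follows by applying the first to each rank-one term of a singular value decomposition.

Now apply Lemma 3.4 to each $X_{J_l}$, using the decomposition from Step 1:

$$\langle Z,PX\rangle\le\frac2{\sqrt L}\sum_l\|PX_{J_l}\|_*\le2\sqrt2\,\varepsilon\|H_0\|_*+4\varepsilon\theta\|H_1-R\|_{\rm col}+2\sqrt{2r}\,\|H_2''\|_F.$$

The right side does not depend on $Z$, so it bounds $K(PX)$. By (6) and (7), its last term is at most $2\sqrt2\,\varepsilon\theta\|H_2\|_{\rm row}$.

*Step 3: the remaining terms.* We have $K(PR)\le\theta\|R\|_{\rm col}$. Expanding $H_2'$ by rows and using (6) gives

$$K(PH_2')\le\|PH_2'\|_*\le\varepsilon\theta\|H_2\|_{\rm row}.$$

Add the three bounds. Since $2\sqrt2+1\le4$,

$$K(PH)\le4\varepsilon K(H)+(1+4\varepsilon)\theta\|R\|_{\rm col}.$$

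The claim follows from (7). ∎

### 3.3 Proof of Theorem 3.2

Put $\varepsilon=\delta/64$ and $\theta=\lambda\sqrt s/64$. Let $A_0=U\Sigma V^*$, $P=UU^*$ and $Q=VV^*$. The hypotheses give

$$\ell(A_0)\le\varepsilon\theta\sqrt{s/m}\le\theta,\qquad N(UV^*)\le1,\qquad N(\lambda Y)\le1.$$

The set $\Gamma=\{(i,j):|Y_{ij}|>\frac12\}$ contains the support of $E_0$. It has at most $4\|Y\|_{\rm line}^2\le s$ positions per line.

Every other feasible pair has the form $(A_0+H,E_0-H)$ with $H\ne0$. Set

$$H_\perp=(I-P)H(I-Q),\qquad a=\|H_\perp\|_*,\qquad b=\|H_{\Gamma^c}\|_1,\qquad \eta=4\varepsilon K(H)+\frac{\lambda b}{32}>0.$$

Lemma 3.5 and its transpose give $K(PH)\le\eta$ and $K(HQ)\le\eta$.

Right multiplication by $Q$ does not increase $N$. Indeed, it increases neither the operator norm nor any row norm, and $\|ZQe_j\|_2\le\ell(A_0)\|Z\|\le\theta\|Z\|$. By duality it does not increase $K$, so $K(PHQ)\le\eta$. Therefore

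$$K(H-H_\perp)=K(PH+HQ-PHQ)\le3\eta. \tag{8}$$

In particular $K(H)\le a+3\eta$, and so $\eta\le4\varepsilon a+12\varepsilon\eta+\lambda b/32$. Since $12\varepsilon\le\frac12$, this yields

$$8\eta\le\delta a+\frac{\lambda b}2. \tag{9}$$

The subgradients of the nuclear norm at $A_0$ are the matrices $UV^*+W$ with $PW=0$, $WQ=0$ and $\|W\|\le1$. Hence

$$\|A_0+H\|_*-\|A_0\|_*\ge\langle UV^*,PH\rangle+a\ge a-\eta.$$

At every position, $|(E_0-H)_{ij}|\ge|(E_0)_{ij}|-Y_{ij}H_{ij}$. Outside $\Gamma$ we may add $|H_{ij}|/2$ to the right side, because there $(E_0)_{ij}=0$ and $|Y_{ij}|\le\frac12$. Summing and using (8),

$$\lambda\|E_0-H\|_1-\lambda\|E_0\|_1\ge\frac{\lambda b}2-\langle\lambda Y,H_\perp\rangle-\langle\lambda Y,H-H_\perp\rangle\ge\frac{\lambda b}2-(1-\delta)a-3\eta.$$

The objective therefore increases by at least $\delta a+\lambda b/2-4\eta$. By (9), this is at least $4\eta>0$. ∎

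### 3.4 Proof of Proposition 3.3

A sparse spanning set can be arbitrarily ill-conditioned, so approximating its vectors need not approximate its span. We count parameters algebraically instead.

Warren's theorem [17] states that $M\ge n$ real polynomials of degree at most $d$ in $n$ variables realize at most $(4edM/n)^n$ sign vectors in $\{\pm1\}^M$.

**Lemma 3.6.** *Let $f:\mathbb R^n\to\mathbb R^p$ be a polynomial map of degree at most two. Let $T$ be a nonempty set of unit vectors in its image, and let $g$ be a standard Gaussian vector. Then $\mathbb E\sup_{x\in T}\langle g,x\rangle\le C_0\sqrt n$ for an absolute constant $C_0$.*

*Proof.* Let $0<t\le1$, and take $q$ points of $T$ at pairwise distance at least $t$. We claim that $q\le(64e/t)^{2n}$. Write $q=e^{ny}$. We may assume $y\ge1$.

A Gaussian linear form has opposite signs at two unit vectors with probability equal to their angle divided by $\pi$. For two of our points this is at least $t/\pi$. Take $M=\lceil2\pi ny/t\rceil$ independent forms, so that $n\le M\le8ny/t$. Some pair of points receives the same sign vector with probability at most $\binom q2e^{-Mt/\pi}<1$.

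Hence some choice of forms gives $q$ distinct sign vectors in $\{\pm1\}^M$. Compose these forms with $f$ and apply Warren's theorem:

$$e^y\le8eM/n\le64ey/t.$$

Since $y\le e^{y/2}$, the claim follows.

The covering numbers of $T$ thus satisfy $\log\mathcal N(T,t)\le2n\log(64e/t)$ for $t\le1$. Dudley's inequality [20, Chapter 13] states that $\mathbb E\sup_T\langle g,x\rangle\le C\int_0^2\sqrt{\log\mathcal N(T,t)}\,dt$, which completes the proof. ∎

We now prove the proposition. Since $\kappa_s\le1$ and $C_1\ge32$, we may assume $r+u\le m/32$. Realize $\mathcal U$ as the column space of a standard Gaussian matrix $G\in\mathbb R^{m\times r}$. By [21, Theorem II.13], with probability at least $1-e^{-u}$,

$$\sigma_{\min}(G)\ge\sqrt m-\sqrt r-\sqrt{2u}\ge\sqrt m/2.$$

On this event $P_{\mathcal U}\preceq4GG^*/m$, so every subspace $\mathcal W$ satisfies

$$\operatorname{tr}(P_{\mathcal U}P_{\mathcal W})\le\frac4m\|P_{\mathcal W}G\|_F^2. \tag{10}$$

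Fix $k\ge1$ and sets $I_1,\dots,I_k\subset[m]$ of size $s$. Let $T$ consist of all products $BM$ of Frobenius norm one, where $M\in\mathbb R^{k\times r}$ and the $j$th column of $B\in\mathbb R^{m\times k}$ is supported in $I_j$. The map $(B,M)\mapsto BM$ is quadratic in $k(s+r)$ variables.

The function $G\mapsto\sup_{X\in T}\langle G,X\rangle$ is $1$-Lipschitz. By Lemma 3.6 and Gaussian concentration, with probability at least $1-e^{-v}$,

$$\sup_{X\in T}\langle G,X\rangle\le C_0\sqrt{k(s+r)}+\sqrt{2v}. \tag{11}$$

Take $v=k(s\log(em/s)+u+1)$. There are at most $(em/s)^{sk}$ choices of the sets. So (11) holds for all $k$ and all choices, except with probability at most $\sum_{k\ge1}e^{-k(u+1)}\le e^{-u}$.

Let $\mathcal W$ have dimension $k$ and be spanned by $s$-sparse vectors. It has a basis of $k$ such vectors. If $P_{\mathcal W}G\neq0$, then $P_{\mathcal W}G/\|P_{\mathcal W}G\|_F$ lies in one of the sets $T$, and its inner product with $G$ is $\|P_{\mathcal W}G\|_F$. By (11),

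$$\|P_{\mathcal W}G\|_F^2\le Ck\,\big(r+s\log(em/s)+u\big)$$

for an absolute constant $C$. Together with (10), this proves the proposition. ∎

### 3.5 The main theorem and its converse

*Proof of Theorem 2.4.* Let $\varepsilon=\delta/64$. Choose $\sigma\in(0,\frac16]$ with $6C_1\sigma\log(e/(6\sigma))\le\varepsilon^2/2$, and set

$$s=\lceil\sigma m\rceil,\qquad c_\delta=2^{-12}\delta\sigma,\qquad \rho_\delta=\frac{c_\delta^2}{4C_1}.$$

Take $m_\delta$ so that $s\le2\sigma m$ and $C_1\log(em)/m\le c_\delta^2/2$ for all $m\ge m_\delta$.

Apply Proposition 3.3 with $u=\rho_\delta m$ to both $\mathcal U$ and $\mathcal V$, at sparsity levels $3s$ and $1$. Here $C_1(r+u)/m\le c_\delta^2/2\le\varepsilon^2/2$. By a union bound, with probability at least $1-8e^{-\rho_\delta m}$ both subspaces satisfy

$$\kappa_{3s}\le\varepsilon^2,\qquad \kappa_1\le c_\delta^2.$$

These bounds pass to the column and row spaces of every carried matrix. The second gives $\ell(A_0)\le c_\delta$. Finally,

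$$c_\delta\sqrt m\le\frac{\sqrt s}{64},\qquad c_\delta\lambda\sqrt m\le\frac{\delta\lambda s}{2^{12}\sqrt m},$$

so (2) implies the hypotheses of Theorem 3.2. ∎

*Proof of Proposition 2.5.* Optimality gives a subgradient $Y$ of $\|\cdot\|_1$ at $E_0$ such that $\lambda Y$ is a subgradient of $\|\cdot\|_*$ at $A_0$. Thus $Y$ is a sign extension, and

$$\lambda\|Y\|\le1,\qquad \lambda YV=U,\qquad \lambda Y^*U=V. \tag{12}$$

Taking row norms in the two identities gives $\ell(A_0)\le\lambda\|Y\|_{\rm line}\le\lambda\sqrt m$. Hence $\ell(A_0)\nu(E_0)\le\sqrt m$, and (3) follows from $\operatorname{rank}(A_0)\le m\,\ell(A_0)^2$. ∎

Every sign extension satisfies $\|Y\|_{\rm line}\le\sqrt m$, but the middle condition in (2) cannot be dropped for small weights. If the support of $E_0$ is exactly the first column, then $\nu(E_0)=\sqrt m$. However, (12) requires $\lambda U^*\operatorname{sign}(E_0e_1)=V^*e_1$. When $V^*e_1\ne0$, this fails for at least one of $E_0$ and $-E_0$.

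## 4 Three Error Models

We now prove Theorem 2.7, using two standard facts.

First, Latała's inequality [22] states that a matrix $S$ with independent centered entries satisfies

$$\mathbb E\|S\|\le C_2\Big[\max_i\Big(\sum_j\mathbb ES_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb ES_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb ES_{ij}^4\Big)^{1/4}\Big].$$

Suppose $S$ is $n\times n$ with entries in $\{0,\pm1\}$, and each line has at most $\rho n$ nonzero entries in expectation, where $\rho\le1$. Then

$$\mathbb E\|S\|\le3C_2\rho^{1/4}\sqrt n. \tag{13}$$

Second, a convex $1$-Lipschitz function $f$ of independent variables in $[-1,1]$ satisfies [20, Theorem 6.10]

$$\mathbb P(f>\mathbb Ef+t)\le e^{-t^2/8}. \tag{14}$$

Put $c=c_{1/2}$, and choose $\rho^\star>0$ so that

$$24C_2(\rho^\star)^{1/4}\le c,\qquad 44C_1\rho^\star\le c^2.$$

Then $\rho^\star\le\min\{\rho_{1/2},c^2/128\}$. We work on the event of Theorem 2.4 with $\delta=\frac12$, which fails with probability at most $8e^{-\rho^\star m}$.

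**Model (a): arbitrary locations, random signs.** Condition on $A_0$, and let $S=\operatorname{sign}(E_0)$. By (13), $\mathbb E\|S\|\le c\sqrt m/8$. By (14) with $t=c\sqrt m/4$, we have $\nu(E_0)\le\|S\|\le c\sqrt m$ except with probability $e^{-\rho^\star m}$. Now apply Corollary 2.6. ∎

**Model (b): random blocks, arbitrary values.** Let $n=m/w$. Let $\mathcal M\subset[n]^2$ index the marked tiles, with indicators $\xi_{ij}$. Define

$$f(\xi)=\sup_{H\in\mathbb R^{n\times n},\ \|H\|_*\le1}\ \sum_{i,j}(\xi_{ij}-\rho)|H_{ij}|.$$

This function is convex and $1$-Lipschitz. Let $\zeta_{ij}$ be independent uniform signs. Symmetrization, the contraction principle for $x\mapsto|x|$ [20, Chapter 11], and (13) give

$$\mathbb Ef\le2\,\mathbb E\sup_{\|H\|_*\le1}\sum_{i,j}\zeta_{ij}\xi_{ij}|H_{ij}|\le2\,\mathbb E\|(\zeta_{ij}\xi_{ij})\|\le\frac{c\sqrt n}4.$$

By (14), $f\le c\sqrt n/2$ except with probability $e^{-\rho^\star n}$. On this event, every $H$ satisfies

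$$(1-\rho)\|H_{\mathcal M}\|_1-\rho\|H_{\mathcal M^c}\|_1\le\frac{c\sqrt n}2\|H\|_*.$$

Since $\rho\le\frac12$, it follows that $\|H_{\mathcal M}\|_1-\|H_{\mathcal M^c}\|_1\le c\sqrt n\,\|H\|_*$.

Let $F\in\mathbb R^{n\times n}$ have support $\Omega\subset\mathcal M$. By the minimax theorem,

$$\nu(F)=\max_{\|H\|_*\le1}\big(\langle\operatorname{sign}(F),H\rangle-\|H_{\Omega^c}\|_1\big)\le c\sqrt n.$$

Split $E_0$ into $w^2$ submatrices according to the residues of the row and column indices modulo $w$. Each is $n\times n$ and supported in $\mathcal M$, so each has a sign extension of norm at most $c\sqrt n$. Assembling these gives a sign extension $Y$ of $E_0$ with

$$\|Y\|\le wc\sqrt n=c\sqrt{mw},\qquad \|Y\|_{\rm line}\le\sqrt w\,c\sqrt n=c\sqrt m.$$

Finally, apply Proposition 3.3 with $s=1$ and $u=\rho^\star n+\log2$ to both subspaces. Except with probability $2e^{-\rho^\star n}$,

$$\ell(A_0)^2\le\frac{4C_1\rho^\star n}{m}\le\frac{c^2}{w}.$$

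All three conditions in (2) now hold with $\lambda=(mw)^{-1/2}$. ∎

For fixed $\rho$, the order $m/w$ of the rank is optimal. Suppose at least $\rho n^2/2$ tiles are marked, and let $E_0$ be their indicator. Compress any sign extension on both sides to vectors that are constant on the $n$ index blocks. The result is an $n\times n$ matrix with entry $w$ at every marked position. Its Frobenius norm gives $\nu(E_0)^2\ge\rho mw/2$. By (3), recovery with any weight forces $\operatorname{rank}(A_0)\le2m/(\rho w)$.

**Model (c): arbitrary locations and values.** Take $Y=\operatorname{sign}(E_0)$. Its absolute row and column sums are at most $d$, so

$$\lambda\|Y\|\le\lambda d=\tfrac12,\qquad \|Y\|_{\rm line}\le\sqrt d\le c\sqrt m.$$

Apply Proposition 3.3 with $s=1$ and $u=10\log m+\log2$ to both subspaces. Except with probability $2m^{-10}$,

$$\ell(A_0)^2\le\frac{11C_1(r+\log m)}m\le\frac{11C_1(\rho^\star)^2m}{d^2}\le c^2\lambda^2m.$$

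So (2) holds. Choose $m_0\ge m_{1/2}$ such that $8e^{-\rho^\star m}\le m^{-10}$ for all $m\ge m_0$. ∎

For the matching obstruction, let $E_0$ be a single $d\times d$ block of ones. Then $\nu(E_0)=d$. By (3), no weight recovers any matrix of rank $r$ from this error once $d>m/\sqrt r$.

## 5 Discussion and Future Work

For generic singular spaces, the success of (1) is governed by separate conditions on the two summands: the leverage of $A_0$ and the norms of a sign extension of $E_0$. Random errors are one way to meet the second condition, and independence from $A_0$ plays no role.

Several questions remain. Our constants are small and have not been optimized. The spectral threshold in Corollary 2.6 is sharp to within a factor $1-\delta$ for large weights, but we do not know the best uniform threshold at $\lambda=m^{-1/2}$. The line condition in (2) excludes error fractions near one, and a uniform theory for that regime would need a finer hypothesis. Finally, Theorem 3.2 applies to any subspaces of small sparse-span coherence. An explicit family with $r$ and $s$ both proportional to $m$ would remove the last use of randomness.
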